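# Trivialized Target Scores via Equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the *trivialized target score identity* of Kim et al. (2026), which writes the score of a diffused density on any connected Lie group as a posterior average of clean scores. Its known proof passes to the noise variable and back. This inverts the Haar measure twice and introduces a modular function that cancels at the end. We show that the identity is the derivative of an equivariance: translating the clean and noisy states together leaves the transition density unchanged. One measure-preserving substitution gives an identity for density ratios, whose first-order term is the score identity. We also justify the exchange of derivative and integral, which the earlier proof takes for granted, at every point where the posterior average is defined.

## 1 Introduction

Diffusion samplers need the scores of noisy densities, while an energy model supplies only the score of the clean one. Target score identities connect the two. Kim et al. (2026, Prop. 4.2) established such an identity on general Lie groups. It is the main theoretical result behind their sampler TIED, and it covers groups with no bi-invariant metric, such as the affine and projective groups.

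Their proof tracks the difference between left and right Haar measure through the modular function. Yet this function does not appear in the identity. Can it be left out of the proof as well?

It can, by using a symmetry of the forward process. To move the noisy state, we multiply it on the left by a group element, and we multiply the clean state by the same element. Neither the transition density nor the Haar measure changes. The whole variation therefore falls on the clean density, which is what the identity asserts.

This paper makes **two contributions**:

1. We derive the trivialized target score identity from a single left translation. The argument applies to every connected Lie group and uses no inversion of the measure and no modular function.
2. We prove that the identity holds at every point where its right-hand side exists, with no domination or growth assumption on the target.

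## 2 Background and Related Work

### 2.1 Target score identities

In Euclidean space, the identity is a classical tool of information theory (Stam, 1959; Blachman, 1965). It underlies the energy-based score estimator of Akhound-Sadegh et al. (2024). De Bortoli et al. (2024, §A.1) record two Euclidean proofs, one differentiating a convolution written in the noise variable and one integrating by parts. They also treat Lie groups with a bi-invariant metric. Kim et al. (2026, §B.6) extend the convolution proof to general Lie groups, and we know of no other proof in that generality. Both works take differentiation under the integral for granted.

### 2.2 Translations and density ratios

That left translation commutes with convolution on the right is a textbook fact (Folland, 2015, §2.5). Chirikjian (2009) uses the corresponding Lie derivatives to study Fisher information on unimodular groups. Identities for density ratios appear in discrete diffusion (Kholkin et al., 2025). Closest to our argument, Guo et al. (2026, §4) shift both endpoints of a transition on $\mathbb{Z}_N^D$ to express a ratio as a posterior average of ratios. Our Prop. 4.1 is the noncommutative form of their computation, and we claim no novelty for the device. What we add is the observation that it yields the identity of Kim et al. directly, together with a proof of the passage to the limit.

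## 3 Scores of Diffusions on Lie Groups

### 3.1 Preliminaries

**Lie groups.** Let $G$ be a connected Lie group with identity $e$ and left Haar measure $\mu$. Fix an inner product on its Lie algebra $\mathfrak g$. The trivialized gradient of $f\in C^1(G)$ is determined by

$$
\langle\nabla_{\mathfrak g}f(g),\mathbf v\rangle=\frac{\mathrm d}{\mathrm ds}f(g\exp(s\mathbf v))\Big|_{s=0},\qquad \mathbf v\in\mathfrak g .
$$

This equals $\mathrm d(L_{g^{-1}})_g\nabla f(g)$ for the left-invariant metric, where $L_g$ is left multiplication. Indeed, the curve has initial velocity $\mathrm d(L_g)_e\mathbf v$, and $\mathrm d(L_g)_e$ is an isometry.

**Forward process.** Let $p_0$ be a positive $C^1$ probability density, let $\mathbf w^{\mathfrak g}_t$ be Brownian motion in $\mathfrak g$, and consider

$$
\mathrm dg_t=\mathrm d(L_{g_t})_e\big[\gamma(t)\,\mathrm d\mathbf w_t^{\mathfrak g}\big],\qquad g_0\sim p_0. \tag{1}
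$$

Left translates of solutions are solutions. Hence $g_t=g_0w_t$, where $w_t$ is the solution started at $e$ and is independent of $g_0$. We fix $t$ with $\int_0^t\gamma^2>0$, since otherwise $g_t=g_0$ and there is nothing to prove. Then $w_t$ has a smooth density $k_t$, and both $k_t$ and $\nabla_{\mathfrak g}k_t$ are bounded. This standard property of heat kernels is recalled in §A.

We write $x$ for a value of $g_0$ and $g$ for a value of $g_t$. Left invariance gives $\mathbb P(xw_t\in B)=\int_{x^{-1}B}k_t\,\mathrm d\mu=\int_Bk_t(x^{-1}g)\,\mathrm d\mu(g)$. The marginal and posterior densities are therefore

$$
p_t(g)=\int_Gp_0(x)\,k_t(x^{-1}g)\,\mathrm d\mu(x),\qquad
p_{0|t}(x\mid g)=\frac{p_0(x)\,k_t(x^{-1}g)}{p_t(g)}. \tag{2}
$$

The marginal is positive because $p_0$ is, and it is $C^1$ by dominated convergence.

### 3.2 Problem statement

The goal is to express $\nabla_{\mathfrak g}\log p_t(g)$ as a posterior average of clean scores. In the convention of Kim et al., the clean state is written as $x=gb$, and the clean score is taken with respect to $g$ with $b$ held fixed. We denote this vector by $S(x,g)\in\mathfrak g$:

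$$
\langle S(x,g),\mathbf v\rangle=\frac{\mathrm d}{\mathrm ds}\log p_0\big(g\exp(s\mathbf v)\,b\big)\Big|_{s=0},\qquad b=g^{-1}x. \tag{3}
$$

## 4 Target Scores from Equivariance

### 4.1 Challenges on general Lie groups

In (2), the variable $g$ sits inside $k_t$, whereas the derivative should land on $p_0$. The existing proof moves it there by substituting $w=x^{-1}g$. This map involves an inversion, so it does not preserve $\mu$ in general and produces a modular factor. After differentiating, a second inversion removes the factor and restores the posterior. We avoid this round trip by integrating over the clean state throughout.

### 4.2 Translating both endpoints

The increment between two states is unchanged when both are translated: $(hx)^{-1}(hg)=x^{-1}g$. This gives a finite version of the identity.

**Proposition 4.1** (Target ratio identity). *For all $g,h\in G$,*

$$
\frac{p_t(hg)}{p_t(g)}=\int_G\frac{p_0(hx)}{p_0(x)}\;p_{0|t}(x\mid g)\,\mathrm d\mu(x). \tag{4}
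$$

The proof, in §B.1, is the substitution $x\mapsto hx$. The main result is the first-order term of (4) at $h=e$.

**Proposition 4.2** (Trivialized target score identity; Kim et al., 2026). *For the process (1) on any connected Lie group,*

$$
\nabla_{\mathfrak g}\log p_t(g)=\int_GS(x,g)\;p_{0|t}(x\mid g)\,\mathrm d\mu(x) \tag{5}
$$

*at every $g\in G$ where the right-hand side exists as a Lebesgue integral.*

The proof, in §B.2, differentiates (4) along $h=g\exp(s\mathbf v)g^{-1}$. This also explains the convention in (3): holding $b$ fixed means translating $x$ and $g$ together. The existence of the integral is implicit in the original statement, and §5.2 shows that smoothness alone does not guarantee it.

Both proofs start from (2). The remaining steps compare as follows.

| | Kim et al. (2026, §B.6) | This paper |
|---|---|---|
| Changes of variables | two, each involving inversion | one left translation |
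| Convolution lemma in the noise variable | needed | not needed |
| Modular function | introduced, then cancelled | absent |
| Exchange of derivative and integral | assumed | proved |

The two proofs require the same exchange, since their integrals correspond under $w=x^{-1}g$. If it is granted, as in earlier work, the whole proof consists of the two displays (7) and (8) below, and it applies to any noise density. Lem. B.1 and §A only supply the regularity that was previously assumed.

### 4.3 Monte Carlo form

The formula that TIED uses for estimation follows from the same substitution. Here the modular function $\lambda$, which satisfies $\mathrm d\mu(w^{-1})=\lambda(w)^{-1}\mathrm d\mu(w)$, is part of the statement.

**Proposition 4.3** (Monte Carlo form; Kim et al., 2026). *If $p_0=\mathrm e^{-E}/Z$, then for all $g\in G$,*

$$
\nabla_{\mathfrak g}\log p_t(g)=\nabla_{\mathfrak g}\log\int_Gk_t(w)\,\mathrm e^{-E(gw^{-1})-\log\lambda(w)}\,\mathrm d\mu(w). \tag{6}
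$$

The proof, in §B.3, identifies the integral as $Zp_t(g)$.

## 5 Examples

### 5.1 A non-unimodular group

Let $G$ be the group of maps $z\mapsto az+c$ with $a>0$, whose left Haar measure is $a^{-2}\,\mathrm da\,\mathrm dc$. Inversion does not preserve this measure, but the left translations $(a,c)\mapsto(a,c+s)$ and $(a,c)\mapsto(\mathrm e^sa,\mathrm e^sc)$ do. Along these two families, (5) reads

$$
D\log p_t(g)=\mathbb E\big[D\log p_0(g_0)\mid g_t=g\big],\qquad D=\partial_c\quad\text{or}\quad D=a\,\partial_a+c\,\partial_c .
$$

In these directions the identity has exactly its Euclidean form.

### 5.2 A smooth target whose posterior average is undefined

Let $G=\mathbb R$ and $p_0(x)\propto\mathrm e^{-x^2}(2+\sin\mathrm e^{x^4})$. The integrand of (5) is proportional to $p_0'(x)k_t(g-x)$, with $k_t$ Gaussian. Differentiating the factor $\mathrm e^{-x^2}$ gives an integrable term. For each $g$ there is a $c>0$ with $\mathrm e^{-x^2}k_t(g-x)\ge c\,\mathrm e^{-x^4}$ for all $x$. The absolute integral of the other term is therefore at least a positive multiple of

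$$
\int_0^\infty4x^3\,\big|\cos\mathrm e^{x^4}\big|\,\mathrm dx=\int_1^\infty\frac{|\cos u|}{u}\,\mathrm du=\infty .
$$

Thus the right-hand side of (5) can be undefined for a smooth positive target. Prop. 4.2 covers every case in which it is defined.

## 6 Conclusion

The trivialized target score identity is the infinitesimal form of the left equivariance of the forward process. Proving it this way takes one substitution and treats unimodular and non-unimodular groups alike. Since the argument rests on a symmetry of the transition density, it may also be useful for energy-based sampling on homogeneous spaces, where states cannot be multiplied.

## A Background

We recall why the noise density $k_t$ exists and is smooth and bounded, with bounded trivialized gradient. These facts concern the noise alone and do not involve $p_0$.

**Generator.** The process (1) has generator $\gamma(t)^2A$ with $A=\frac12\sum_{i=1}^nV_i^2+V_0$. Here $V_1,\dots,V_n$ is a left-invariant orthonormal frame and $V_0$ is a left-invariant vector field. The Stratonovich reading of (1) has $V_0=0$, and the Laplace–Beltrami reading has $V_0=-\frac12\sum_i\nabla_{V_i}V_i$. Our results hold for both.

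**Parabolic regularity.** Let $P$ be a second-order operator on $G$ with smooth real coefficients and positive definite principal part. Let $Q\subset\mathbb R\times G$ be open. Every distributional solution of $\partial_\sigma u=Pu$ on $Q$ is smooth, by the classical parabolic case of Hörmander (1967, Thm. 1.1). The integrable solutions form a closed subspace of $L^1(Q)$, and its inclusion into $C^\infty(Q)$ is continuous by the closed graph theorem. So for each $z\in Q$ there is a constant $C$ such that every integrable solution satisfies

$$
|u(z)|+\|\nabla_{\mathfrak g}u(z)\|\le C\,\|u\|_{L^1(Q)} .
$$

**The noise density.** By Itô's formula, the laws of the $A$-diffusion started at $e$ solve $\partial_\sigma u=A^*u$ in distributions on $(0,\infty)\times G$, with the adjoint taken with respect to $\mu$. They therefore have smooth densities $u(\sigma,\cdot)$. A time change gives $k_t=u(\tau,\cdot)$ with $\tau=\int_0^t\gamma^2$.

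Since $A$ and $\mu$ are left-invariant, each translate $(\sigma,y)\mapsto u(\sigma,wy)$ solves the same equation. Its integral over $Q=(0,2\tau)\times G$ is $2\tau$. The estimate at $z=(\tau,e)$ then gives $k_t(w)+\|\nabla_{\mathfrak g}k_t(w)\|\le2\tau C$ for all $w\in G$.

## B Proofs

### B.1 Proof of Proposition 4.1

*Proof.* Evaluate (2) at $hg$ and substitute $x\mapsto hx$, which preserves $\mu$:

$$
p_t(hg)=\int_Gp_0(x)\,k_t(x^{-1}hg)\,\mathrm d\mu(x)=\int_Gp_0(hx)\,k_t(x^{-1}g)\,\mathrm d\mu(x). \tag{7}
$$

Dividing by $p_t(g)$ gives (4). ∎

### B.2 Proof of Proposition 4.2

We first record the calculus fact that permits differentiation under the integral. Given a one-parameter subgroup $(h_s)$ of $G$ and a function $f$, write $f^s(x)=f(h_sx)$ and $Df=\partial_sf^s|_{s=0}$. We use the continuity of translation: $\|f^s-f\|_1\to0$ as $s\to0$ for every $f\in L^1(\mu)$ (Folland, 2015, §2.5). The argument is a finite-difference form of integration by parts.

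**Lemma B.1.** *Let $f,\kappa\in C^1(G)$. Suppose that $f$ and $\kappa\,Df$ are integrable and that $D\kappa$ is bounded. Then $\kappa\,(f^s-f)/s\to\kappa\,Df$ in $L^1(\mu)$ as $s\to0$.*

*Proof.* We have

$$
\kappa\,\frac{f^s-f}{s}=\frac{(f\kappa)^s-f\kappa}{s}-f^s\,\frac{\kappa^s-\kappa}{s}.
$$

The function $F=D(f\kappa)=\kappa\,Df+f\,D\kappa$ is integrable. The first term on the right equals $\frac1s\int_0^sF^r\,\mathrm dr$, so it tends to $F$ in $L^1$. In the second term, $f^s\to f$ in $L^1$, while the quotient is bounded by $\sup|D\kappa|$ and tends pointwise to $D\kappa$. Their product therefore tends to $f\,D\kappa$ in $L^1$. Subtracting gives the claim. ∎

*Proof of Proposition 4.2.* Fix $\mathbf v\in\mathfrak g$ and let $h_s=g\exp(s\mathbf v)g^{-1}$. Then $h_sg=g\exp(s\mathbf v)$ and $h_sx=g\exp(s\mathbf v)\,b$, so

$$
\frac{\mathrm d}{\mathrm ds}\frac{p_t(h_sg)}{p_t(g)}\bigg|_{s=0}=\langle\nabla_{\mathfrak g}\log p_t(g),\mathbf v\rangle,
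\qquad
\frac{\mathrm d}{\mathrm ds}\frac{p_0(h_sx)}{p_0(x)}\bigg|_{s=0}=\langle S(x,g),\mathbf v\rangle. \tag{8}
$$

Hence the derivative of (4) along $h_s$ is (5) paired with the arbitrary vector $\mathbf v$.

The derivative passes under the integral by Lem. B.1, applied with $f=p_0$ and $\kappa(x)=k_t(x^{-1}g)$. Indeed, $(\kappa\,Df)(x)=p_t(g)\,\langle S(x,g),\mathbf v\rangle\,p_{0|t}(x\mid g)$ is integrable because the right-hand side of (5) exists. Also $\kappa(h_sx)=k_t(x^{-1}g\exp(-s\mathbf v))$, so $D\kappa(x)=-\langle\nabla_{\mathfrak g}k_t(x^{-1}g),\mathbf v\rangle$ is bounded. ∎

### B.3 Proof of Proposition 4.3

*Proof.* Apply (7) with the pair $(h,g)$ replaced by $(g,e)$, and then set $x=w^{-1}$:

$$
Zp_t(g)=\int_G\mathrm e^{-E(gx)}\,k_t(x^{-1})\,\mathrm d\mu(x)=\int_G\mathrm e^{-E(gw^{-1})}\,k_t(w)\,\lambda(w)^{-1}\,\mathrm d\mu(w).
$$

Applying $\nabla_{\mathfrak g}\log$ to both sides gives (6). ∎
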